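\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\rind}{r_{\mathrm{ind}}}
\newcommand{\rjnt}{r_{\mathrm{joint}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\begin{document}

\title{Joint Decoding for the Outer Channel of DNA-Based Data Storage: A Threshold at $\beta=2$ and a Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer channel of DNA-based data storage shuffles $n$ strings of about $\beta\log_2 n$ bits, each of which is kept with probability $p_c$, replaced by a random string with probability $p_s$, or erased. He \emph{et al.} found its capacity and proposed a joint decoding scheme, which decodes the columns separately, ranks the strings by their agreement with the result, and erasure-decodes from the best strings. We study how far this scheme can be improved by changing its code and its column decoder. We assume $p_c,p_s>0$, $n$ a power of two, addresses of exactly $\log_2 n$ bits, and one binary linear code and one column decoder for all columns. The column decoder sees the bit counts at each address and may have any complexity. For $1<\beta<2$, we determine the best rate exactly and show that it equals that of independent decoding. For every $\beta>2$, joint decoding achieves a strictly higher rate. Nevertheless, it reaches capacity for no $\beta>1$. A gap of at most $\epsilon$ requires $\beta\ge 2^{\Omega(1/\epsilon)}$, and $\beta=2^{O(\epsilon^{-2}\log(1/\epsilon))}$ suffices with a polynomial-time decoder.
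\end{abstract}

\section{Introduction}

A DNA-based storage system keeps a file as an unordered pool of short strings. After inner decoding, some strings are missing and some are wrong without being flagged. He, Ding, Cai, Song, Dai, and Tang \cite{he} model this by the \emph{outer channel}. Each of $n$ rows of $l$ bits is delivered correctly with probability $p_c$, erased with probability $p_e$, or changed to a uniformly random different row with probability $p_s$. The rows are then shuffled. For $l/\log_2 n\to\beta>1$, they prove that the capacity is
\begin{equation}\label{eq:cap}
C=p_c(1-1/\beta).
\end{equation}

They also give a practical design. Every data column is a codeword of one binary $(n,k)$ linear code, and every row carries an address of minimum length. The \emph{independent decoding scheme} decodes each column on its own. The \emph{joint decoding scheme} uses these tentative columns to rank the received rows, and then recovers the data from the top rows while treating the others as erased. In their simulations, this second step lowers the frame error rate by more than three orders of magnitude.

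The second step is meant to turn substitutions into erasures, as \eqref{eq:cap} suggests should be possible. It can succeed even when every tentative column is wrong, so the capacity of a single column does not bound its rate. This paper asks which rates it can reach with the best code and the best column decoder.

We state results in terms of the \emph{column rate} $r=k/n$. The overall rate tends to $(1-1/\beta)r$, so capacity corresponds to $r=p_c$. Let $\rind(\beta)$ and $\rjnt(\beta)$ be the suprema of the column rates achievable by the two schemes.

\subsection{Related Work}

The closest work is \cite{he} and its conference version \cite{ding}. They evaluate the joint scheme by simulation and do not derive its achievable rates. We know of no earlier upper bound on $\rjnt$ other than the bound $p_c$ implied by \eqref{eq:cap}. The factor $1-1/\beta$ goes back to the shuffling channels studied by Shomorony and Heckel \cite{sh}.

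The loss from decoding the bits of a symbol separately is familiar from bit-interleaved coded modulation \cite{bicm}, and Welter \emph{et al.} \cite{welter} compute rates of this kind for DNA storage. Our formula for $\rind$ is a routine calculation of the same type. Weidmann and Lechner \cite{wl} avoid this loss on the $q$-ary symmetric channel by layered decoding. Wang and Guruswami \cite{wg} achieve the capacity of a different DNA channel with column codes whose rates vary with the column. In both designs, later columns use the decisions made on earlier ones.

It is known that local recoverability forces a gap to capacity \cite{mcw,maz}. Those bounds assume that short recovery sets exist. Here the code and the column decoder are arbitrary, and a recovery property has to be deduced from the success of the ranking. For this we use the erasure comparison method of Polyanskiy and Wu \cite{pw}, weighted by a function of the hidden set of correct rows, and a form of the area theorem \cite{akb}. The decoder of Section~\ref{sec:t3} adapts the idea of voting on parity checks \cite{massey}. Table~\ref{tab} summarizes the comparison.

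\begin{table}[t]
\centering
\caption{Earlier results and this work}\label{tab}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|c|p{2.7cm}|p{3cm}|}
\hline
Work & Decoder & Result\\\hline
\cite{he} & unrestricted & capacity \eqref{eq:cap}\\\hline
\cite{he,ding} & joint scheme & simulations\\\hline
\cite{wl,wg} & successive columns & capacity achieved on other channels\\\hline
this work & joint scheme with the best linear code and column decoder & exact rate for $\beta<2$; gain for $\beta>2$; gap to capacity for all $\beta$\\\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}

All results concern the model of Section~\ref{sec:model}. In particular, $p_c,p_s>0$ are fixed, $n$ is a power of two, addresses have $\log_2n$ bits, and all columns share one linear code and one column decoder. Put $\tau=p_s(1-p_c)$ and
\begin{equation}\label{eq:r0}
r_0=\sum_{t\ge1}\sum_{u=0}^{t}\frac{e^{-p_s}p_s^{t-1}(2up_c+\tau)}{2^t\,u!\,(t-u)!}\log_2\frac{2up_c+\tau}{tp_c+\tau}.
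\end{equation}
For example, $r_0\approx0.824$ when $p_c=0.9$ and $p_s=0.1$. Our first result locates the string length at which ranking starts to raise the rate.

\begin{theorem}\label{t1}
We have $\rind(\beta)=r_0<p_c$ for all $\beta>1$. Moreover,
\[
\rjnt(\beta)=r_0\ \text{ if }1<\beta<2,\qquad \rjnt(\beta)>r_0\ \text{ if }\beta>2.
\]
\end{theorem}

Our second result shows that no choice of code and column decoder reaches capacity.

\begin{theorem}\label{t2}
Let $\kappa=\log_2(1+\tau/p_c)$. For all $\beta>1$,
\[
p_c-\rjnt(\beta)\ge\frac{p_c\,\kappa}{10(\log_2\beta+\kappa+4)}.
\]
\end{theorem}

For long strings, the joint scheme therefore loses $\Omega(1/\log\beta)$ in rate, whereas the addresses cost only $p_c/\beta$. Our third result shows that the loss does tend to zero, and that Theorem~\ref{t2} is tight up to the power of the logarithm.

\begin{theorem}\label{t3}
As $\beta\to\infty$,
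\[
p_c-\rjnt(\beta)=O\Big(\sqrt{\log\log\beta/\log\beta}\Big),
\]
and this is attained with decoding time polynomial in $n$.
\end{theorem}

Thus, as $\epsilon\to0$, the least $\beta$ for which the column rate comes within $\epsilon$ of $p_c$ lies between $2^{\Omega(1/\epsilon)}$ and $2^{O(\epsilon^{-2}\log(1/\epsilon))}$.

\subsection{Organization}

Section~\ref{sec:model} defines the schemes and describes the channel seen by a column. Sections~\ref{sec:t1}, \ref{sec:t2}, and \ref{sec:t3} prove the three theorems. Section~\ref{sec:concl} lists what remains open. The Appendix proves a lemma on rankings.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and $h$ is the binary entropy function. A bit $v$ is also written as the sign $x=(-1)^v$. The \emph{rank} of a set of addresses is the rank of the corresponding columns of a generator matrix. A set \emph{spans} address $i$ if adding $i$ does not increase its rank. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Unless stated otherwise, asymptotics refer to $n\to\infty$ with all other parameters fixed.

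\section{System Model}\label{sec:model}

\subsection{Encoder and Channel}

Let $n$ be a power of two, $w=\lceil(\beta-1)\log n\rceil$, and $l=w+\log n$. Let $\mc C$ be a binary $(n,k)$ linear code. The data matrix $\mb V\in\FF_2^{n\times w}$ has independent uniform columns from $\mc C$. Row $i$ is sent with address $i$, where $[n]$ is identified with $\FF_2^{\log n}$.

We describe the channel in an equivalent way. Independently, each row is left \emph{intact} with probability $p_c'=p_c-p_s/(2^l-1)$, is erased with probability $p_e$, or becomes \emph{junk} with probability $p_s'=p_s2^l/(2^l-1)$. A junk row is uniform on $\FF_2^l$. The rows are then permuted uniformly.

We name a received row by its position $z\in[n]$ and write $a_z$ for its address, with $a_z={?}$ if it is erased. Erased rows are ignored from now on. Row $z$ is \emph{right} if its data equal row $a_z$ of $\mb V$, and \emph{wrong} otherwise. Let $\mc G$ be the set of intact received rows and $\mc I$ the set of their addresses. The \emph{state} of address $i$ is $(B_i,J_i)$, where $B_i$ indicates $i\in\mc I$ and $J_i$ counts the junk rows with address $i$. Put $t_i=B_i+J_i$.

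\subsection{Decoding Schemes}

A \emph{column decoder} receives, for every address, the numbers of zeros and ones that the rows with this address have in one column. It outputs a codeword of $\mc C$ or the failure symbol `?'. It may be any randomized map. The same map is applied to all columns, with independent randomness. The soft and hard information of \cite{he} are functions of these counts, so every decoder based on them is covered.

The independent scheme succeeds if all $w$ outputs are correct.

The joint scheme \cite[Algorithm 2]{he} continues as follows. Let $F_z^{(j)}=1$ if the output for column $j$ is a codeword that agrees with row $z$ at address $a_z$, and let $F_z^{(j)}=0$ otherwise. The rows are sorted by decreasing \emph{score} $S_z=\sum_jF_z^{(j)}$. Ties, which \cite{he} leaves unspecified, are kept in the received order. The scheme takes the shortest prefix that is consistent with exactly one data matrix and outputs that matrix.

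Call a row \emph{accepted} if it is right and precedes every wrong row. The joint scheme succeeds if and only if the addresses of the accepted rows have rank $k$.

A column rate $r$ is achievable by a scheme if there are codes and column decoders with $\liminf k/n\ge r$ for which the scheme succeeds w.h.p. In the converses, we pass to a subsequence and assume $k/n\to r>0$. Any scheme that succeeds w.h.p. has
\begin{equation}\label{eq:full}
\rk\mc I=k\quad\text{w.h.p.}
\end{equation}
Indeed, if a nonzero codeword vanishes on $\mc I$, then adding it to a column does not change the conditional law of the channel output. The conditional error probability is then at least $1/2$.

\subsection{The Channel Seen by a Column}

Given $\mb a=(a_z)$ and $\mc G$, the columns are independent and identically distributed (i.i.d.). In each column, row $z$ carries the sign $e_zx_{a_z}$. Here $\mb x$ is a uniform codeword, $e_z=1$ for $z\in\mc G$, and the other $e_z$ are independent uniform signs.

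The states of different addresses are dependent. For the converses, we remove this dependence exactly with an auxiliary variable. Given $|\mc G|=g$, draw $\Lambda>0$ with density $\lambda^{n-g}e^{-\lambda}/(n-g)!$, using fresh randomness. Put
\[
\Xi=(\mb a,\Lambda),\quad \omega=\frac{np_c'}{p_s'\Lambda},\quad \omega_0=\frac{p_c}{\tau},\quad \eta_0=\frac{\omega_0}{1+\omega_0}=2^{-\kappa}.
\]

\begin{lemma}\label{l:post}
Given $\Xi$, the law of $\mc G$ is proportional to $\omega^{|\mc G|}$ on the sets of rows with distinct addresses. In particular, different addresses are conditionally independent. Also, $\omega\to\omega_0$ in probability.
\end{lemma}

\begin{IEEEproof}
A pair $(\mb a,\mc G)$ with $n_e$ erasures and $|\mc G|=g$ has probability
\[
\frac{(n-g)!}{n!}\,(p_c')^{g}\,p_e^{n_e}\,(p_s'/n)^{n-n_e-g}.
\]
After multiplication by the density of $\Lambda$, the dependence on $g$ is $\omega^g$. Finally, $g/n\to p_c$ in probability, so $\Lambda/n\to1-p_c$ in probability.
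\end{IEEEproof}

Consider an address with $t_i=t\ge1$. Its counts in one column are equivalent to the mean $Y_i$ of its $t$ received signs. Let $\rho_t$ be the law of the mean of $t$ uniform signs. Given $\Xi$,
\begin{align}
\PP(B_i=1)&=\pi_t\triangleq\frac{t\omega}{1+t\omega},\nonumber\\
\PP(Y_i=y\mid B_i,x_i)&=(1+B_ix_iy)\rho_t(y).\label{eq:law}
\end{align}
So, given $\Xi$, a column passes through independent symmetric channels with capacities
\[
c(t,\omega)=\sum_y\rho_t(y)(1+\pi_ty)\log(1+\pi_ty),\qquad c(0,\omega)=0.
\]

For achievability, we use the \emph{Poisson model}. In it, all $B_i\sim\mathrm{Bernoulli}(p_c)$ and $J_i\sim\mathrm{Poisson}(p_s)$ are independent, and the counts are generated from the states as before. Each column then sees a memoryless symmetric channel $\mathsf W$, which satisfies \eqref{eq:law} with $\omega=\omega_0$ given $t$. Its capacity is $\EE\,c(B+J,\omega_0)$, which expands to the number $r_0$ in \eqref{eq:r0}.

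The inequality $1-h(\frac{1+u}2)\le u^2$ gives $c(t,\omega_0)\le\pi_t^2/t\le\eta_0\pi_t$. Since $\EE\,\pi_{B+J}=p_c$,
\begin{equation}\label{eq:r0pc}
r_0\le\eta_0p_c<p_c.
\end{equation}

\begin{lemma}\label{l:poi}
Consider an event determined by the states, the codewords, the counts, and the randomness of the code and the decoder. If it has probability $e^{-\Omega(n)}$ in the Poisson model, then it has probability $o(1)$ on the outer channel.
\end{lemma}

\begin{IEEEproof}
In both models, given $(B_i)$ and the total $\sum_iJ_i$, the vector $(J_i)$ has the same multinomial law. The two laws of $(B_i)$ have ratio $e^{o(n)}$. On the outer channel, the total is $(p_s+o(1))n$ w.h.p., and each such value has $\mathrm{Poisson}(p_sn)$ probability $e^{-o(n)}$. Hence the likelihood ratio is at most $e^{o(n)}$ outside an event of probability $o(1)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t1}}\label{sec:t1}

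Let $\mb c_j\in\mc C$ be the \emph{error word} of column $j$, that is, the sum of the transmitted codeword and the decoder output. In this definition, `?' is read as the zero codeword.

Given $\Xi$, the counts of the first column carry at most $\sum_ic(t_i,\omega)$ bits about that column. The remaining uncertainty is at most the entropy of $\mb c_1$. Since $t_i$ converges in law to $B+J$ and $\omega\to\omega_0$, we get
\begin{equation}\label{eq:fano}
k\le nr_0+H(\mb c_1\mid\Xi)+o(n).
\end{equation}
If the independent scheme succeeds w.h.p., then $H(\mb c_1)=o(n)$ by Fano's inequality. Thus $\rind\le r_0$.

Conversely, linear codes of any rate below $r_0$ can have error probability $e^{-\Omega(n)}$ on $\mathsf W$ \cite{gallager}. A union bound over the columns and Lemma~\ref{l:poi} give $\rind=r_0$. When all columns are decoded correctly, exactly the right rows have score $w$. By \eqref{eq:full}, we then also have $\rjnt\ge r_0$. In view of \eqref{eq:r0pc}, two lemmas remain.

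\begin{lemma}[converse]\label{l:short}
If $\beta<2$ and the joint scheme succeeds w.h.p., then $H(\mb c_1\mid\Xi)=o(n)$.
\end{lemma}

\begin{lemma}[achievability]\label{l:long}
If $\beta>2$, then the joint scheme achieves some column rate above $r_0$.
\end{lemma}

\subsection{Proof of Lemma \ref{l:short}}

When $\beta<2$, many junk rows are wrong in just one bit. We first show that rejecting them forces perfect scores on almost all accepted rows.

\begin{claim}\label{c:zero}
W.h.p., the set of addresses at which all of $\mb c_1,\dots,\mb c_w$ vanish has rank $k-o(n)$.
\end{claim}

\begin{IEEEproof}
Fix a column $j$ and a value of $\Xi$ with $\omega\le2\omega_0$. Condition on the transmitted bits, received bits, and decoder outputs of the other columns. Let $\mc T$ be the set of rows that agree with $\mb V$ in all these columns.

By Lemma~\ref{l:post} and Bayes' rule, the law of $\mc G$ is now proportional to $(\omega2^{w-1})^{|\mc G|}$ on the subsets of $\mc T$ with distinct addresses. A junk row of $\mc T$ is wrong with probability $1/2$. Hence rows of $\mc T$ with distinct addresses are wrong independently, each with probability at least $1/(2+\omega2^w)$.

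Sort $\mc T$ by decreasing score in the other columns, with ties in the received order. Put $M=2^w\log^2n$. Let $\mc B_j$ be the shortest prefix with $M$ distinct addresses, or all of $\mc T$ if there is no such prefix. Except with probability $e^{-\Omega(\log^2n)}$, either $\mc B_j=\mc T$ or $\mc B_j$ contains a wrong row.

A row $z\in\mc T\setminus\mc B_j$ with $F_z^{(j)}=0$ stays behind that wrong row in the final order. All accepted rows lie in $\mc T$. So every accepted row outside $\mc B_j$ has $F_z^{(j)}=1$.

W.h.p., this holds for all $j$. The sets $\mc B_j$ involve at most $wM=n^{\beta-1+o(1)}=o(n)$ addresses. On success, the accepted rows outside these sets therefore have rank $k-o(n)$. They are right and have score $w$, so all error words vanish at their addresses.
\end{IEEEproof}

Let $\mc O$ be the common zero set of $\mb c_2,\dots,\mb c_w$. At any address, at most one error word can be the only nonzero one. As the columns are exchangeable, the expected weight of $\mb c_1$ on $\mc O$ is at most $n/w$. A codeword is determined by its restriction to $\mc O$ and $k-\rk\mc O$ further bits. The columns are independent given $(\Xi,\mc G)$, so Claim~\ref{c:zero} yields
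\begin{align}
H(\mb c_1\mid\Xi,\mc G)&\le H(\mb c_1\mid\mb c_2,\dots,\mb c_w)\nonumber\\
&\le nh(1/w)+\EE[k-\rk\mc O]=o(n).\label{eq:givenG}
\end{align}

It remains to remove $\mc G$ from the conditioning. Fix an integer $T$ and a value of $\Xi$ with $\omega\le2\omega_0$. Let $\mc G_i$ be the part of $\mc G$ at address $i$, and let $\mb e_i=(e_z:a_z=i)$ be the noise at that address in the first column. The pairs $(\mc G_i,\mb e_i)$ are independent, and $\mb c_1$ is independent of $\mc G$ given all the $\mb e_i$. If $t_i\le T$, then for every value of $\mb e_i$,
\[
\PP(\mc G_i=\emptyset\mid\mb e_i)\ge\frac1{1+2\omega t_i}\ge\xi\triangleq\frac1{1+4\omega_0T}.
\]
Therefore $(\mc G_i:t_i\le T)$ can be generated from $(\mc K,\mb e_{\mc K})$, where $\mc K$ contains each address independently with probability $1-\xi$. The chain rule and the independence of the $\mb e_i$ give
\begin{align*}
I(\mb c_1;\mb e_{\mc K}\mid\mc K)&\le(1-\xi)\sum_iI(\mb c_1;\mb e_i\mid\mb e_1,\dots,\mb e_{i-1})\\
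&\le(1-\xi)H(\mb c_1).
\end{align*}
Each remaining $\mc G_i$ has entropy at most $\log(1+t_i)\le t_i$. Thus, for this $\Xi$,
\[
H(\mb c_1)\le H(\mb c_1\mid\mc G)+(1-\xi)H(\mb c_1)+\sum_{i:t_i>T}t_i.
\]
We average over $\Xi$. The values with $\omega>2\omega_0$ contribute $o(n)$, and the last sum has mean $O(n/T^2)$ because $\EE t_i^3=O(1)$. By \eqref{eq:givenG}, $\limsup H(\mb c_1\mid\Xi)/n=O(1/T)$. Letting $T\to\infty$ proves the lemma.

\subsection{Proof of Lemma \ref{l:long}}

We use a code with codewords of a large constant weight $d$. A column decoder occasionally errs by such a codeword, and the ranking step repairs these errors. We first show that the repair costs less rate than is gained.

Take $d$ to be a power of two and split the addresses into $N=n/d$ blocks of size $d$. If $u$ of the $t$ signs at an address are positive, the log-likelihood ratio of $\mathsf W$ is
\[
L=\ln\frac{1+2\omega_0u}{1+2\omega_0(t-u)}.
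\]
For input $+1$, define $\zeta=\EE[e^{-L/2}\mid B,J]$, a function of the state. Call a block \emph{bad} if $\prod_i\zeta_i>e^{-\sqrt d}$, where the product is over its addresses, and \emph{good} otherwise. If $B=0$, then $L$ is symmetric and $\zeta\ge1$. So every good block contains an address of $\mc I$.

Let $\delta$ be the conditional entropy of a uniform bit that is sent $d$ times over $\mathsf W$. It tends to zero as $d\to\infty$.

\begin{claim}\label{c:bad}
For large $d$, a block is bad with probability at most $\delta/8$ in the Poisson model.
\end{claim}

\begin{IEEEproof}
The convex function $s\mapsto\EE e^{-sL}$ is finite, and channel symmetry makes it symmetric about $s=1/2$. Hence its minimum is $\EE\zeta$, and $\EE[Le^{-L/2}]=0$. The conditional entropy of a bit is at least twice the optimal error probability. By Cram\'er's theorem,
\[
\delta\ge\PP(L_1+\dots+L_d\le0)=(\EE\zeta)^de^{-o(d)}.
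\]
As $L$ is not a function of the state, strict Jensen's inequality gives $\EE[\zeta\ln\zeta]<-\frac12\EE[Le^{-L/2}]=0$. So $\EE\zeta^s<\EE\zeta$ for some $s>1$. By Markov's inequality, a block is bad with probability at most $e^{s\sqrt d}(\EE\zeta^s)^d$, which is exponentially smaller than $\delta$.
\end{IEEEproof}

\emph{Encoding scheme:} Let $\mc R$ be the space of words that are constant on each block. Let $\mb H_1$ have $\lceil n(1-r_0)-3\delta N/4\rceil$ independent uniform rows from $\mc R^\perp$. Let $\mb H_2$ have $\lceil\delta N/2\rceil$ independent uniform rows from $\FF_2^n$. The code $\mc C=\ker\mb H_1\cap\ker\mb H_2$ has rate at least $r_0+\delta/(4d)-o(1)$.

\emph{Decoding scheme:} The column decoder has three steps.
\begin{enumerate}
\item List the cosets of $\mc R$ whose posterior probability, for $\mathsf W$ and a uniform prior on $\FF_2^n$, is at least $2^{-n(1-r_0)+7\delta N/8}$. Output `?' unless exactly one of them lies in $\ker\mb H_1$. Let $\mb x'$ be a representative of that coset, written as signs.
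\item Mark each block independently with probability $\delta$. On an unmarked block, compute $\Sigma=\sum_ix_i'L_i$. Choose $\mb x'$ on this block with probability $\frac12+\Sigma/(2\sqrt d)$, clipped to $[0,1]$, and choose $-\mb x'$ otherwise.
\item Output `?' unless the indicator vectors of the marked blocks generate all syndromes of $\mb H_2$. Otherwise choose between $\pm\mb x'$ on the marked blocks, uniformly among the choices that give a codeword.
\end{enumerate}

\emph{Decoding error probability:} We average over the code, and begin in the Poisson model. The negative log-posterior of the true coset is a sum of $N$ i.i.d. terms with mean $d(1-r_0)-\delta$ and a finite exponential moment. So this coset is listed except with probability $e^{-\Omega(n)}$. The list, translated by the transmitted word, is independent of $\mb H_1$. Hence another listed coset lies in $\ker\mb H_1$ with probability at most $2^{-\delta N/8}$.

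Step 3 also fails with probability $e^{-\Omega(n)}$. Indeed, except with such a probability, at least $3\delta N/4$ blocks are marked, and their syndromes are independent and uniform.

By Lemma~\ref{l:poi}, the decoder agrees w.h.p. on all columns with an ideal decoder. The ideal decoder is given the true coset, and it uses the true values on the marked blocks if Step 3 fails. Given the code and $(\Xi,\mc G)$, its scores are binomial. We bound their parameters.

An intact row in a good block disagrees with the output with probability at most
\[
\delta+\PP\Big(\sum_ix_iL_i<\sqrt d\Big)\le\delta+e^{\sqrt d/2}\prod_i\zeta_i\le\delta+e^{-\sqrt d/2}.
\]
Flipping the bit of a junk row changes $\Sigma$ by at most $2\ln(1+2\omega_0)$, and it has no effect if the block is marked. So a junk row agrees with the output with probability $\frac12+O(d^{-1/2})$.

Since $\beta>2$, there is $\theta\in(0,\frac12)$ with $(\beta-1)(1-h(\theta))>1$. A junk row has at most $\theta w$ disagreements with probability at most
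\[
2^{wh(\theta)}\big(\tfrac12+O(d^{-1/2})\big)^w.
\]
An intact row in a good block has more than $\theta w$ disagreements with probability at most $2^w(\delta+e^{-\sqrt d/2})^{\theta w}$. For a large fixed $d$, both bounds are $o(1/n)$. Thus w.h.p. all intact rows in good blocks are accepted.

Let $\mc A$ be the set of their addresses, which is independent of the code. By Claim~\ref{c:bad} and Lemma~\ref{l:poi}, w.h.p. at most $\delta N/4$ blocks are bad and $|\mc A|\ge n(p_c-\delta)$. Then at most $2^{\delta N/4}$ words of $\mc R$ vanish on $\mc A$. We test these words against $\mb H_2$, and the words outside $\mc R$ against $\mb H_1$. The expected number of nonzero codewords vanishing on $\mc A$ is at most
\[
2^{\delta N/4-\delta N/2}+2^{n(1-p_c+\delta)-n(1-r_0-\delta)}.
\]
By \eqref{eq:r0pc}, this tends to zero when $d$ is large enough. So $\rk\mc A=k$ w.h.p., and some code in the ensemble proves the lemma.

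\section{Proof of Theorem \ref{t2}}\label{sec:t2}

The proof has three steps. To outrank polynomially many junk rows using $O(\log n)$ columns, a typical accepted row must be noticeably predictable from the other rows. Its address must then remain spanned, with probability polynomial in $1/\beta$, after a constant fraction of $\mc I$ is deleted. This forces linear dependencies within $\mc I$, which waste rate.

The first step cannot treat the scores as independent, since the column decoder may correlate them in any way. We use the following lemma, which is proved in the Appendix.

\begin{lemma}[ranking]\label{l:rank}
Fix $\beta>1$ and $0<\gamma\le1/(8\beta)$. Let $m\to\infty$ and $w=(\beta+o(1))\log m$. Let $P$ be any law of $(e_z,F_z)_{z\in[m]}$ in which the $e_z$ are independent uniform signs, $F_z\in\{0,1\}$, and $\EE[e_zF_z]\le\gamma$. Let $P_z$ be $P$ conditioned on $e_z=1$. Given $w$ samples, say that $z$ \emph{wins} if it has the largest sum $S_z=\sum_jF_z^{(j)}$, with ties broken in a fixed order. Then, uniformly in $P$,
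\[
\frac1m\sum_{z}P_z^{\otimes w}(z\text{ wins})\le2\beta h(2\gamma)+o(1).
\]
\end{lemma}

For the second step, keep each element of $\mc I\setminus\{i\}$ independently with probability $u$. Let $s_i(u)$ be the probability, given $\mc I$, that the kept set spans $i$.

\begin{lemma}[prediction]\label{l:pred}
Fix $\eta<1$ and condition on a value of $\Xi$ with $\omega/(1+\omega)\le\eta$. Let $f$ be a function of the counts of one column at the addresses other than $i$, with $|f|\le1/2$. Put $g=\EE[x_if\mid\mc I]$. For all $\gamma,\sigma>0$,
\[
\PP\big(g>\gamma,\ s_i(\eta)<\sigma\big)\le\frac{\sigma}{4\gamma^2}.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{l:pred}}

Let $\psi$ be the indicator of the event. It is a function of $\mc I\setminus\{i\}$. Put $U=x_i\psi$. For each address $j\ne i$, put $W_j=B_jx_j$. Independently, let $Y_j'$ equal $W_j$ with probability $\eta$ and `?' otherwise. Write $\mb Y$ and $\mb Y'$ for the two collections of observations. We claim that
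\begin{equation}\label{eq:hyb}
\EE\big[\EE[U\mid\mb Y]^2\big]\le\EE\big[\EE[U\mid\mb Y']^2\big].
\end{equation}

We replace $Y_j$ by $Y_j'$ one address at a time, and may assume $t=t_j\ge1$. Condition on the current observations at all addresses other than $i$ and $j$. These are independent of $B_j$, so $\EE W_j^2=\pi_t$ still holds. Also, $Y_j$ and $Y_j'$ depend on $U$ only through $W_j$. Put
\[
\phi=\EE[U\mid W_j]-\EE U,\qquad \alpha=\EE W_j,\qquad \nu=\EE[\phi W_j].
\]
By the Cauchy--Schwarz inequality, $\nu^2\le(\pi_t-\alpha^2)\EE\phi^2$. By \eqref{eq:law}, $\EE[\phi\mid Y_j=y]=\nu y/(1+\alpha y)$. Since $\rho_t$ is symmetric and has variance $1/t$,
\begin{align*}
\EE\big[\EE[\phi\mid Y_j]^2\big]&=\nu^2\sum_y\frac{\rho_t(y)y^2}{1-\alpha^2y^2}\le\frac{\pi_t-\alpha^2}{t(1-\alpha^2)}\EE\phi^2\\
&\le\frac{\pi_t}{t}\EE\phi^2\le\eta\,\EE\phi^2=\EE\big[\EE[\phi\mid Y_j']^2\big].
\end{align*}
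Adding $(\EE U)^2$ and averaging over the other observations shows that the replacement does not decrease the second moment. This proves \eqref{eq:hyb}.

The vector $\mb Y'$ reveals $\mb x$ on a subset of $\mc I\setminus\{i\}$ that keeps each element with probability $\eta$. If this subset does not span $i$, then $x_i$ is uniform given $(\mb Y',\mc I)$, and so $\EE[U\mid\mb Y']=0$. By Jensen's inequality, the right side of \eqref{eq:hyb} is therefore at most $\EE[\psi s_i(\eta)]\le\sigma\EE\psi$. Consequently,
\[
\gamma\,\EE\psi\le\EE[\psi g]=\EE[Uf]\le\tfrac12\sqrt{\sigma\,\EE\psi},
\]
which proves the lemma.

\subsection{Bounding the Rate}

Suppose that the joint scheme succeeds w.h.p. at column rate $r$. Set $\gamma=2^{-9}\beta^{-2}$ and $\sigma=\gamma^2$. Since $h(u)\le2\sqrt u$, we have $2\beta h(2\gamma)\le1/4$. Fix $\eta\in(\eta_0,1)$. W.h.p., $\omega/(1+\omega)\le\eta$, and the other values of $\Xi$ contribute $o(n)$ to every count below.

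Fix such a $\Xi$, and consider one column and a row $z$ with address $i$. Hold the counts at the other addresses fixed, and draw all received signs at address $i$ uniformly. Let $f_z$ be the expectation of $F_z$ times the received sign of $z$, over these signs and the randomness of the decoder. Then $f_z$ is a function of the other counts, and $|f_z|\le1/2$. Define
\[
g_z=\EE[x_if_z\mid\mc I].
\]
It depends only on $\mc I\setminus\{i\}$. Call $z$ \emph{free} if $i\notin\mc I$. For a free row, all signs at its address are indeed uniform, so $g_z=\EE[e_zF_z\mid\mc G]$.

\begin{claim}\label{c:weak}
The expected number of accepted intact rows with $g_z\le\gamma$ is at most $(p_c/4+o(1))n$.
\end{claim}

\begin{IEEEproof}
By Lemma~\ref{l:post}, every function $\Phi$ satisfies
\begin{equation}\label{eq:switch}
\EE\sum_{z\in\mc G}\Phi(\mc G,z)=\omega\,\EE\sum_{z\text{ free}}\Phi(\mc G\cup\{z\},z).
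\end{equation}
Let $\Phi(\mc G,z)$ be the probability that $z$ is accepted given $\mc G$ if $g_z\le\gamma$, and let it be zero otherwise.

Put $m=\lfloor2^{w/\beta}\rfloor$, so that $m=o(n)$ and $m=o(2^w)$. For a fixed $\mc G$, split the free rows with $g_z\le\gamma$ into groups of size $m$, with fewer than $m$ left over. Adding $z$ to $\mc G$ leaves $g_z$ unchanged and conditions each column on $e_z=1$.

In that case, all other rows of the group are wrong, except with probability at most $m2^{-w}=o(1)$. When they are all wrong, $z$ is accepted only if it wins in its group. By Lemma~\ref{l:rank}, the right side of \eqref{eq:switch} is at most
\[
(\tfrac14+o(1))\,\omega\,\EE|\{z\text{ free}\}|+\omega m.
\]
Taking $\Phi=1$ in \eqref{eq:switch} gives $\omega\,\EE|\{z\text{ free}\}|=\EE|\mc G|$. Averaging over $\Xi$ proves the claim.
\end{IEEEproof}

On success, at least $k$ rows are accepted. A junk row is right with probability $2^{-w}$, so the expected number of accepted intact rows is at least $(r-o(1))n$. Given $\Xi$, the event $\{g_z>\gamma,\ s_{a_z}(\eta)<\sigma\}$ is independent of $\{z\in\mc G\}$, and Lemma~\ref{l:pred} bounds its probability by $1/4$. With Claim~\ref{c:weak}, this gives
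\begin{equation}\label{eq:many}
\EE|\{i\in\mc I:s_i(\eta)\ge\sigma\}|\ge(r-p_c/2-o(1))n.
\end{equation}

We now count dependencies. The probability $s(u)$ of an increasing event, when elements are kept independently with probability $u$, satisfies $s(u^\theta)\le s(u)^\theta$ for $\theta\ge1$ \cite[Theorem 2.38]{grimmett}. Put $D=\log\sigma/\log\eta$. If $s_i(\eta)\ge\sigma$, it follows that $s_i(u)\ge u^D$ for $u\in[\eta,1)$. Hence
\[
\int_0^1s_i(u)\,du\ge A\triangleq\frac{1-\eta\sigma}{D+1}\ge\frac1{1.1(D+1)}.
\]

Insert the elements of $\mc I$ at independent uniform times in $[0,1]$. An element fails to raise the rank exactly when the earlier ones span it. This gives the area identity
\[
|\mc I|-\rk\mc I=\sum_{i\in\mc I}\int_0^1s_i(u)\,du.
\]
We take expectations and use \eqref{eq:full} and \eqref{eq:many}. The result is $p_c-r\ge A(r-p_c/2)$, and so
\[
p_c-r\ge\frac{p_c}{2(1+1/A)}\ge\frac{p_c}{2.2D+4.2}.
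\]
As $\eta\downarrow\eta_0$, we have $D\to(4\log\beta+18)/\kappa$. The limit of the denominator is at most $10(\log\beta+\kappa+4)/\kappa$, which proves Theorem~\ref{t2}.

\section{Proof of Theorem \ref{t3}}\label{sec:t3}

The column decoder in this section makes no attempt to find the transmitted codeword. It outputs a random codeword that is slightly correlated with the intact rows.

Let $\beta$ be large. Let $b$ be the largest power of two with $b\le\frac19\log\beta$, and put $\epsilon=\sqrt{(\ln b)/b}$. We show that the column rate $p_c-5\epsilon$ is achievable.

\emph{Encoding scheme:} Split the addresses into blocks of size $b$. Put $k_0=\lfloor(p_c-2\epsilon)b\rfloor$, and let $\mc C_0$ be generated by a uniform $k_0\times b$ binary matrix. Call a block \emph{good} if both of the following hold, and \emph{bad} otherwise:
\begin{itemize}
\item the generator columns at its addresses in $\mc I$ have rank $k_0$, even after any one of them is deleted;
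\item at most $2b$ junk rows have an address in the block.
\end{itemize}
In the Poisson model, the average probability of a bad block is at most
\[
e^{-2\epsilon^2b}+b\,2^{1-\epsilon b}+(e/4)^b\le2b^{-2}.
\]
The three terms account for having fewer than $(p_c-\epsilon)b$ intact rows, a rank deficiency, and too many junk rows. The generator columns are nonzero and distinct except with probability at most $b^22^{-k_0}$. So we can fix $\mc C_0$ of dimension $k_0$ and dual distance at least $3$, for which a block is bad with probability at most $\epsilon/2$.

Let $\mc C'$ be the direct sum of $n/b$ copies of $\mc C_0$. Let $\mc C=\mc C'\cap\ker\mb H$, where $\mb H$ has $\lceil2\epsilon n\rceil$ independent uniform rows. The rate of $\mc C$ is at least $p_c-5\epsilon$.

There are at most $b^{2n/b}$ nonzero words with at most two ones per block. None is orthogonal to $\mc C'$, so each lies in $\mc C^\perp$ with probability at most
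\[
2^{\lceil2\epsilon n\rceil-nk_0/b}\le2^{-n(p_c-5\epsilon)}.
\]
Hence, w.h.p., a uniform codeword of $\mc C$ is uniform on every set with at most two addresses per block.

\emph{Decoding scheme:} Let $\hat x_i$ be the majority sign at address $i$, with ties decided by a fair coin. In each block, pick a uniform address $i$ and a uniform subset $\mc A$ of the other $b-1$ addresses. If the indicator of $\mc A\cup\{i\}$ lies in $\mc C_0^\perp$, impose the constraint
\[
\tilde x_i=\prod_{i'\in\mc A}\hat x_{i'}.
\]
Output a uniform codeword $\tilde{\mb x}$ that satisfies all imposed constraints. Both this step and the final erasure decoding can be done by Gaussian elimination.

\emph{Decoding error probability:} Condition on $(\Xi,\mc G)$ and on a code with the uniformity property above. At an unconstrained address, $\tilde x_i$ is uniform and independent of the received column. At a constrained address, it is computed from other addresses. So each junk row agrees with the output with probability exactly $1/2$.

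The signs $\hat x_ix_i$ are independent. Their mean is $0$ if $B_i=0$, and it is $\binom{J_i}{\lfloor J_i/2\rfloor}2^{-J_i}\ge2^{-J_i}$ if $B_i=1$. So every possible constraint gives $\EE[\tilde x_ix_i]\ge0$.

Suppose that $i\in\mc I$ lies in a good block. Then some $\mc A\subseteq\mc I$ yields a constraint at $i$. It is picked with probability $2^{1-b}/b$, and it gives $\EE[\tilde x_ix_i]\ge2^{-2b}$. The intact row at $i$ therefore agrees with the output with probability at least $\frac12+2^{-4b}$.

Compare the scores with the threshold $w(\frac12+2^{-4b-1})$. By Hoeffding's inequality, a junk row or an intact row in a good block fails to lie strictly on its own side with probability at most
\[
\exp(-w2^{-8b-1})\le n^{-2},
\]
because $w\ge(2^{9b}-1)\log n$. So w.h.p. all intact rows in good blocks are accepted.

A word of $\mc C'$ that vanishes at their addresses is supported on the bad blocks. By Lemma~\ref{l:poi}, these blocks cover at most $\epsilon n$ addresses w.h.p., and they are independent of $\mb H$. The probability that some nonzero word of this kind lies in $\ker\mb H$ is then at most $2^{\epsilon n-2\epsilon n}$. Thus the joint scheme succeeds w.h.p. for some choice of $\mb H$. Since $b=\Theta(\log\beta)$, Theorem~\ref{t3} follows.

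\begin{remark}
The gap in Theorem~\ref{t2} depends on the design in Section~\ref{sec:model}, and in particular on the use of shortest addresses. As noted in \cite{he}, spare address bits turn substitutions into erasures. With a fixed number $s$ of spare bits, our proofs apply with $p_s2^{-s}$ in place of $p_s$. The gap is then still positive, but \eqref{eq:r0} shows that $r_0\to p_c$ as $s\to\infty$. For large $n$, lengthening the address is therefore a much cheaper way to approach capacity than lengthening the data part.
\end{remark}

\section{Conclusions}\label{sec:concl}

We analyzed the joint decoding scheme of \cite{he} with shortest addresses, allowing any binary linear code and any column decoder based on the counts at each address. Its ranking step does not raise the achievable rate for $\beta<2$, and it does raise it for $\beta>2$. Its gap to capacity is always positive. For large $\beta$, the gap lies between the orders $1/\log\beta$ and $\sqrt{\log\log\beta/\log\beta}$. These are asymptotic statements, and they are consistent with the finite-length gains reported in \cite{he}.

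We have not determined the exact order of the gap, the value of $\rjnt(\beta)$ for $\beta>2$, or the behavior at $\beta=2$. The gain proved in Lemma~\ref{l:long} is small, and its column decoder is not efficient. It would be useful to know how large a gain efficient decoders can obtain for moderate $\beta$.

\appendices
\section{Proof of Lemma \ref{l:rank}}

The idea resembles Sudakov minoration. If the $F_z$ have small joint entropy, then they cannot identify the conditioned index. Otherwise, some competitor exceeds its mean by a wide margin.

For any random variable $X$ determined by $(F_z)_{z\in[m]}$, let $P^X$ and $P_z^X$ be its laws under $P$ and $P_z$. Since the $e_z$ are independent uniform signs,
\begin{equation}\label{eq:kl}
\sum_zD_{\mathrm{KL}}(P_z^X\|P^X)\le2\sum_zI(e_z;X)\le2H(X).
\end{equation}

Relabel the indices so that the means $\mu_z=\EE_PF_z$ are nonincreasing. Define
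\[
q_z=P(F_z=1\mid F_1,\dots,F_{z-1}),\quad b_z=\EE_P\min(q_z,1-q_z).
\]
Call $z$ \emph{fresh} if $b_z\ge2\gamma$. Put $K=\lceil m^{2/3}\rceil$. Let $m'$ be the $K$-th fresh index, or let $m'=m$ if fewer than $K$ indices are fresh.

\emph{Indices $z\le m'$:} If $m'<m/\log m$, these indices contribute $o(1)$ to the average. Otherwise let $X=(F_1,\dots,F_{m'})$. By concavity, $H(F_z\mid F_1,\dots,F_{z-1})\le h(b_z)$, and so
\[
H(X)\le K+m'h(2\gamma).
\]
If $z\le m'$ wins, then it also wins among $[m']$, and that winner is a function of the $w$ samples of $X$. Fano's inequality and \eqref{eq:kl} give
\begin{align*}
\frac1{m'}\sum_{z\le m'}P_z^{\otimes w}(z\text{ wins})&\le\frac{1+2wH(X)/m'}{\log m'}\\
&\le2\beta h(2\gamma)+o(1).
\end{align*}

\emph{Indices $z>m'$:} If there are such indices, let $\mc K$ be the set of the first $K$ fresh ones. Let $E$ be the event
\[
\max_{z\in\mc K}S_z\ge w(\mu_{m'}+3\gamma/2).
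\]
We first show that $P^{\otimes w}(E)=1-o(1)$.

Generate the variables in the order $z=1,2,\dots$, in all $w$ samples at once. For a fresh $z$, and independently in each sample, declare $F_z$ to be a fair coin with probability
\[
\lambda_z=\frac{4\gamma}{b_z}\min(q_z,1-q_z).
\]
Otherwise draw it with mean $(q_z-\lambda_z/2)/(1-\lambda_z)$. This mean lies in $[0,1]$ because $\lambda_z\le2\min(q_z,1-q_z)$, and the procedure gives $F_z$ its correct conditional law. The fair coins of index $z$ are tossed after its other values have been drawn.

Before they are tossed, call $z$ \emph{ready} if two conditions hold: it has at most $5\gamma w$ coins, and setting them all to one would give $S_z\ge w(\mu_z+3\gamma/2)$. The number of coins and this hypothetical score are each a sum of $w$ i.i.d. bits, with means $4\gamma w$ and $(\mu_z+2\gamma)w$. By Hoeffding's inequality, $z$ is ready with probability at least $1-2e^{-w\gamma^2/2}$. By Markov's inequality, at least $K/2$ indices of $\mc K$ are ready with probability $1-o(1)$.

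Whatever has happened before, all coins of a ready index equal one with probability at least $2^{-5\gamma w}\ge m^{-5/8-o(1)}$. That outcome implies $E$, since $\mu_z\ge\mu_{m'}$. Therefore
\[
1-P^{\otimes w}(E)\le o(1)+\big(1-m^{-5/8-o(1)}\big)^{K/2}=o(1).
\]

Now apply \eqref{eq:kl} to $X=(F_z)_{z\in\mc K}$. For $w$ samples of $X$, the divergence averaged over $z\in[m]$ is at most $2wK/m=o(1)$. By Pinsker's inequality,
\[
\frac1m\sum_z\big(1-P_z^{\otimes w}(E)\big)=o(1).
\]
For $z>m'$, the mean of $F_z$ under $P_z$ is $\mu_z+\EE_P[e_zF_z]\le\mu_{m'}+\gamma$. Hence $S_z<w(\mu_{m'}+3\gamma/2)$, except with probability at most $e^{-w\gamma^2/2}$. When this inequality and $E$ both hold, $z$ does not win. So the indices $z>m'$ contribute $o(1)$ to the average. None of the error terms depends on $P$, and the lemma follows.

\end{document}
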